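# Optimization from Samples: Better Approximations from Fewer Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function with curvature $c$ over sets of at most $k$ out of $n$ elements, given only the values of uniformly random feasible sets. Balkanski, Rubinstein and Singer obtain the ratio $(1-c)/(1+c-c^2)$ from $n^8$ samples and prove it tight for $k=n^{1/3}$. What can be achieved for other $k$, and with how much data?

We give an algorithm whose ratio is strictly larger for every $c>0$ and every fixed density $\delta=k/n\in(0,1/2]$. The gain is of order $\sqrt\delta$, and we determine its optimal coefficient for every $c$. With no curvature assumption, the optimal ratio is exactly $(2\sqrt\delta-\delta)/(1+2\sqrt\delta-2\delta)$. For fixed $c<1$, fixed accuracy and $k\le n/3$, the algorithm uses $O((n+k^3/n)\log(n/k))$ samples. This many are necessary for any constant approximation when $c>0$ and $\ln n\le k\le n^{1-\Omega(1)}$.

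## 1 Introduction

A decision maker often has a record of past choices and their outcomes, but no way to try new ones. A campaign planner, for instance, may know which groups of customers were contacted and how much each campaign earned. The next group must then be chosen from the total values of other groups.

Such objectives are commonly modeled as submodular. Write $f_S(e)=f(S+e)-f(S)$ for a function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$. It is *monotone submodular* if $f_S(e)\ge f_T(e)\ge0$ whenever $S\subseteq T$ and $e\notin T$. It has *curvature* $c$ if also $f_S(e)\ge(1-c)f(e)$ for $e\notin S$. Every monotone submodular function satisfies this with $c=1$.

**Optimization from samples.** Balkanski, Rubinstein and Singer [1] consider samples drawn uniformly from the sets of size at most $k$. Up to $o(1)$, their algorithm has ratio
$$\alpha_0(c)=\frac{1-c}{1+c-c^2},$$
and their analysis uses $n^8$ samples. Their matching hardness result takes $k=n^{1/3}$, so that a sample holds a vanishing fraction of the ground set.

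*How well can we optimize for a given $k$, and how many samples does it take?*

We improve both the ratio and the number of samples. For $\delta=k/n\le1/2$, Theorem 1 gives the ratio
$$\alpha(c,\delta)=\frac{\rho}{\min\{1+c\rho,\ 1-\delta+\rho\}},\qquad \rho=1-c(1-\sqrt\delta)^2 .$$
This equals $\alpha_0(c)$ at $\delta=0$ and is strictly larger whenever $c,\delta>0$.

| | ratio in [1] | $\delta=0.01$ | $\delta=0.1$ | $\delta=0.25$ |
|---|---|---|---|---|
| $c=0.5$ | 0.40 | 0.46 | 0.55 | 0.61 |
| $c=0.9$ | 0.09 | 0.22 | 0.39 | 0.51 |
| $c=1$ | 0 | 0.16 | 0.37 | 0.50 |

With other parameters, the same algorithm has ratio $\alpha_0(c)+\kappa(c)\sqrt\delta-O_c(\delta)$, where
$$\kappa(c)=\frac{2c\,(1-q^2+q\xi)}{(1+cq)^2},\qquad q=1-c,\qquad \xi=\sqrt{q(1+q)}.$$
Theorem 2 shows that $\kappa(c)$ is optimal for every $c$, and that $\alpha(1,\delta)$ is optimal for every $\delta\le1/2$.

For fixed $c<1$ and $k\le n/3$, the algorithm comes within $\epsilon+o(1)$ of these ratios with $O(\epsilon^{-2}(n+k^3/n)\log(n/k))$ samples. Theorem 3 matches the dependence on $n$ and $k$ for $\ln n\le k\le n^{1-\Omega(1)}$. In this range the sample complexity is $\Theta(n\log n)$ up to $k=n^{2/3}$ and grows cubically in $k$ afterwards. Appendix C also extends the ratio $\alpha_0(c)$ to every matroid constraint.

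**Overview of the techniques.** As in [1], we estimate the marginal contribution of each element to a random set. An element chosen with probability at most $\delta$ can be coupled to lie inside a sample, so it earns its whole estimate with no curvature loss. The algorithm therefore spreads its budget over many elements. If many look good, it gains from this coupling. If few do, it includes a noticeable part of the optimal set.

To save samples, we subtract a fitted linear function before estimating. What remains has variance $O_c(1/k+\delta^2)$ relative to the squared optimum, and these two terms account for $n$ and $k^3/n$. The lower bound plants noise of both kinds inside a submodular function.

### 1.1 Related work

**Optimization from samples.** The model is due to [2], which gives a $(1-c)^2$ ratio for product distributions and shows that about $n^{-1/4}$ is the best ratio for general monotone submodular functions in the worst case over $k$. The closest work is [1], and we know of no later improvement of its guarantee in this model. We take from it the use of expected marginal contributions, the trade-off against a random set, and the use of good, bad and poor elements in hard instances.

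**Submodular maximization.** With value queries the optimal ratio is $1-c/e$ [7]. Filmus, Schwartz and Smal [3] study $k=\delta n$ with value queries, where $1-(1-\delta)^{1/\delta}$ is achievable, and is tight for integer $1/\delta$. Optimizing an auxiliary objective in place of $f$ is in the spirit of [4]. Flattening a hard instance near its typical sets follows the idea of the symmetry gap technique [8].

**Estimation.** Subtracting a fitted function before estimating marginal contributions is a control variate method, used for Shapley and related values by Witter, Liu and Musco [9]. We combine it with the median of means [6]. What we add is the residual variance bound and the matching lower bound.

## 2 Optimization from samples

The algorithm knows $n$, $k\le n/2$ and $c\in(0,1]$. It receives independent pairs $(S_i,f(S_i))$, with $S_i$ uniform over the sets of size at most $k$. Let $S^\star$ be an optimal set of size $k$. An $\alpha$-approximation returns a feasible set of expected value at least $\alpha f(S^\star)$. Throughout, $q=1-c$, $\delta=k/n$ and $\omega=\sqrt\delta$.

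Let $R$ be a uniformly random $k$-set, and put
$$v_e=\mathbf E[f_{R-e}(e)\mid e\in R].$$
This is the expected contribution of $e$ to a uniform $(k-1)$-subset of $N-e$. By submodularity, $f(e)\ge v_e\ge\mathbf E[f_R(e)\mid e\notin R]$. We write $\|x\|_{(k)}$ for the sum of the $k$ largest absolute entries of $x$.

For $j\le k$, the probabilities of sample sizes $j-1$ and $j$ have ratio $j/(n-j+1)$. This is at most $j/k$, and at most $1/2$ if $k\le n/3$. Hence
$$\frac{\Pr[|S_1|=k-i]}{\Pr[|S_1|=k]}\le e^{-i(i-1)/2k},\qquad\text{and}\qquad \Pr[|S_1|\le k-i]\le2^{-i}\ \text{ if }k\le n/3. \tag{1}$$
Given its size, a sample meets a fixed set in a hypergeometric number of elements. The usual Chernoff and Hoeffding bounds hold for such variables [5].

## 3 An improved algorithm

**The algorithm.** There are two parameters, $\tau\in[0,c]$ and $\mu\ge0$. For $y\in[0,1]$ let
$$y^-=\min\{y,\delta\},\qquad y^+=y-y^-,\qquad a(y)=q+(c-\tau)\min\{1,\delta/y\},$$
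with $a(0)=1-\tau$. We credit an element chosen with probability $y$ with an $a(y)$ fraction of its estimate. Since $a$ is nonincreasing, Line 3 is a separable concave program.

---

**Algorithm 1**

1. Compute estimates $\hat v_e\ge0$ of $v_e$ as in Lemma 3.
2. If $k\le\sqrt n$, let $S$ consist of the $k$ elements with the largest estimates, set $\mu=cq$, and go to Line 6.
3. Let $y$ maximize $\sum_e\hat v_e\int_0^{y_e}a(x)\,dx$ over $y\in[0,1]^N$ with $\sum_e y_e=k$.
4. Draw $R$. Independently, put each $e\in R$ in $A$ with probability $y_e^-/\delta$, and each $e\notin R$ in $Z$ with probability $y_e^+/(1-\delta)$. Let $Y=A\cup Z$.
5. Let $S$ be a uniform subset of $Y$ of size $\min\{k,|Y|\}$.
6. Return $S$ with probability $1/(1+\mu)$, and a uniform $k$-set otherwise.

---

**The analysis.** Fix the estimates and let $\Delta=\|\hat v-v\|_{(k)}$. Put $h(y)=(1-y)a(y)$ and define
$$\rho_1=\min_{y\in[0,1]}\,(y+h(y)),\qquad \rho_2=\min_{y\in[0,1]}\,(y+qh(y)),$$
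$$\Gamma=\min\Big\{\rho_1+\mu\delta,\ \ \rho_2+\mu,\ \ q\rho_1+\mu+(1-\delta)\tau,\ \ \frac{q\rho_1+\mu\delta}{q+c\delta}\Big\}.$$
The main lemma follows each optimal element as more of $R$ is added. Any drop in its contribution is charged to the elements that caused it.

**Lemma 1.** *The set $Y$ satisfies $\mathbf Ef(Y)+\mu\,\mathbf Ef(R)\ge\Gamma f(S^\star)-2\Delta$.*

*Proof.* Order $S^\star$, and let $O_e$ be the set of its elements that precede $e$. Consider the nested sets $R_0=R\cap S^\star$, $R_1=R_0\cup A$ and $R_2=R$. For $e\in S^\star$ let
$$z_e=\mathbf E[f_{R\cap O_e}(e)\mid e\in R],$$
and let $w_e,t_e,u_e$ be the values of $\mathbf E[f_{R_j\cup O_e}(e)\mid e\notin R]$ for $j=0,1,2$. By submodularity and curvature,
$$f(e)\ge z_e\ge f_{O_e}(e)\ge w_e\ge t_e\ge u_e\ge qf(e),\qquad v_e\ge u_e. \tag{2}$$
Unmarked sums below range over $S^\star$.

Telescoping gives $\mathbf Ef(R_0)=\delta\sum z_e$. It also shows that $\mathbf E[f(R_j\cup S^\star)-f(R_j)]$ is $1-\delta$ times $\sum w_e$, $\sum t_e$ or $\sum u_e$, for $j=0,1,2$ respectively. With $r_j=\mathbf E[f(R_j)-f(R_{j-1})]$ we get
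$$f(S^\star)=\sum\big(\delta z_e+(1-\delta)w_e\big),\qquad \mathbf Ef(R)=\delta\sum z_e+r_1+r_2. \tag{3}$$
The set $R_j\setminus R_{j-1}$ is disjoint from $S^\star$. By curvature, $f(R_j\cup S^\star)-f(R_{j-1}\cup S^\star)\ge q\,(f(R_j)-f(R_{j-1}))$. Therefore
$$(1-\delta)\sum(w_e-t_e)\le cr_1,\qquad(1-\delta)\sum(t_e-u_e)\le cr_2. \tag{4}$$

Build $Y$ by adding $A\cap S^\star$, $A\setminus S^\star$, $Z\cap S^\star$ and $Z\setminus S^\star$ in turn. Submodularity bounds the first three increments and curvature bounds the last:
$$\mathbf Ef(Y)\ge\sum y_e^-z_e+r_1+\sum y_e^+t_e+q\sum_{e\notin S^\star}y_e^+v_e. \tag{5}$$
Also, $r_1\ge\mathbf E\sum_{e\in A\setminus S^\star}f_{R-e}(e)=\sum_{e\notin S^\star}y_e^-v_e$.

Optimality in Line 3 gives $\sum_{e\in N}\hat v_ea(y_e)(y_e-\mathbf 1_{e\in S^\star})\ge0$. Replacing $\hat v$ by $v$ changes this sum by at most $2\Delta$. Since $(1-\tau)y^-+qy^+=ya(y)$,
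$$(1-\tau)r_1+q\sum_{e\notin S^\star}y_e^+v_e\ \ge\sum_{e\notin S^\star}v_ey_ea(y_e)\ \ge\ \sum u_eh(y_e)-2\Delta. \tag{6}$$

Add $\mu\,\mathbf Ef(R)$ to (5) and apply (3) and (6). The terms $(\mu+\tau)r_1+\mu r_2$ remain, and we bound them by (4). This gives
$$\mathbf Ef(Y)+\mu\,\mathbf Ef(R)\ge\sum L_{y_e}(z_e,w_e,t_e,u_e)-2\Delta,$$
where
$$L_y(z,w,t,u)=(y^-+\mu\delta)z+y^+t+h(y)u+\frac{1-\delta}{c}\big[(\mu+\tau)(w-t)+\mu(t-u)\big].$$
By (2) and (3), it suffices to show $L_y\ge\Gamma\cdot(\delta z+(1-\delta)w)$ on the cone $z\ge w\ge t\ge u\ge qz\ge0$. Both sides are linear, so we check the four generators of the cone.

| $(z,w,t,u)$ | $L_y$ | $\delta z+(1-\delta)w$ |
|---|---|---|
| $(1,1,1,1)$ | $y+h(y)+\mu\delta$ | $1$ |
| $(1,1,1,q)$ | $y+qh(y)+\mu$ | $1$ |
| $(1,1,q,q)$ | $y^-+qy^++qh(y)+\mu+(1-\delta)\tau$ | $1$ |
| $(1,q,q,q)$ | $y^-+qy^++qh(y)+\mu\delta$ | $q+c\delta$ |

As $y^-+qy^+\ge qy$, the four inequalities follow from the four terms defining $\Gamma$. $\square$

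**Lemma 2.** *There are parameters with $\Gamma/(1+\mu)\ge\alpha(c,\delta)$, and parameters with $\Gamma/(1+\mu)\ge\alpha_0(c)+\kappa(c)\sqrt\delta-O_c(\delta)$.*

*Proof.* First take $\tau=0$. Then $y+h(y)=1$ for $y\le\delta$, while for $y\ge\delta$,
$$y+h(y)=q+c(y+\delta/y-\delta)\ge q+c(2\omega-\delta)=\rho.$$
So $\rho_1\ge\rho$ and $\rho_2\ge q\rho$. The choice $\mu=c\rho$ gives $\Gamma\ge\rho$, and the choice $\mu=\rho/(1-\delta)$ gives $\Gamma\ge\mu$. The better of the two yields $\alpha(c,\delta)$. This also proves the second claim for $c=1$.

Now fix $c<1$. We may assume that $\delta$ is small in terms of $c$. Take $\tau=c\omega$ and $\mu=cq+2c\omega(1-\xi)$. For $y\le\delta$ we have $h(y)=1-O(\omega)$. For $y\ge\delta$ we have $h(y)\ge q-qy+c(1-\omega)\delta/y-\delta$. The AM–GM inequality now gives
$$\rho_1\ge q+2c\omega-O(\delta),\qquad\rho_2\ge q^2+2c\xi\omega-O(\delta).$$
Each term of $\Gamma$ is thus at least $q+2c\omega-O_c(\delta)$, using $\xi\le q+1/2$ for the third. Finally,
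$$\frac{q+2c\omega}{1+cq+2c\omega(1-\xi)}=\alpha_0(c)+\kappa(c)\omega+O(\delta).\qquad\square$$

The next lemma is proved in Appendix A. The first term of its minimum is infinite when $c=1$.

**Lemma 3.** *Let $\epsilon\in(0,1)$. Given*
$$m=O\Big(\epsilon^{-2}\min\Big\{\frac{n+k^3/n}{(1-c)^2},\ nk\Big\}\log\frac nk\Big)$$
*samples conditioned to have size $k-1$ or $k$, one can compute $\hat v\ge0$ with $\mathbf E\Delta\le\epsilon f(S^\star)/2$.*

**Theorem 1.** *Let $f$ be monotone submodular with curvature $c$, and let $k\le n/2$. With suitable parameters, Algorithm 1 is an $(\alpha-\epsilon-O(n^{-1/4}))$-approximation, where*
$$\alpha=\max\big\{\alpha(c,\delta),\ \ \alpha_0(c)+\kappa(c)\sqrt\delta-O_c(\delta)\big\}.$$
*For $m$ as in Lemma 3, it uses $O(m)$ samples if $k\le n/3$, and $O(m\sqrt n)$ samples otherwise.*

*Proof.* By (1), a sample has size $k$ with probability $\Omega(1/\sqrt n)$, and with probability at least $1/2$ if $k\le n/3$. So Lemma 3 receives enough samples except with probability $e^{-\Omega(n)}$.

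Suppose $k>\sqrt n$. The probability that $e\in Y$ is at least as large given $e\in R$ as given $e\notin R$. Memberships in $R$ have nonpositive covariances, so memberships in $Y$ do too. Thus $|Y|$ has mean $k$ and variance at most $k$.

If $|Y|>k$, submodularity gives $f(Y)\le\frac{|Y|}{k}\mathbf E[f(S)\mid Y]$. Line 5 therefore loses at most $f(S^\star)\,\mathbf E\big||Y|-k\big|/k\le f(S^\star)/\sqrt k$. Lemmas 1–3 complete this case.

Suppose $k\le\sqrt n$. Then $\alpha\le\alpha_0(c)+O(n^{-1/4})$, and we argue as in [1]. For any set $I$, submodularity and curvature give
$$\sum_{e\in S^\star}f_{I-e}(e)\ge f(I\cup S^\star)-f(I)+q\!\!\sum_{e\in I\cap S^\star}\!\!f(e)\ge f(S^\star)-f(I)+q\sum_{e\in I}f(e)\ge f(S^\star)-cf(I). \tag{7}$$
Taking $I=R$ yields $f(S)\ge q\sum_{e\in S}v_e\ge q(f(S^\star)-c\,\mathbf Ef(R))-2\Delta$. With $\mu=cq$, the output has expected value at least $\alpha_0(c)f(S^\star)-2\Delta$. $\square$

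The samples enter these bounds only through $\Delta$. By Markov's inequality, the guarantee also holds conditionally on the samples with probability $1-\sqrt\epsilon-o(1)$, with $\sqrt\epsilon$ in place of $\epsilon$. Letting $\epsilon\to0$ slowly gives the high-probability form used in [1, 2].

## 4 Hardness

We prove two information-theoretic bounds, one on the ratio and one on the number of samples.

**Technical overview.** The first construction makes the first two generators in Lemma 1 tight. It has two kinds of good elements. Those in $G_1$ always contribute their full value, and those in $G_2$ contribute only a $q$ fraction of it to a sample. Each $G_i$ is hidden among bad elements $B_i$, and the remaining elements $B_3$ are poor. Samples contain many good elements, so we make $f$ affine on a narrow window around the typical counts, with equal slopes for $G_i$ and $B_i$.

**Theorem 2.** *Fix $c\in(0,1]$ and $\delta\in(0,1/2]$, and let $k=\lfloor\delta n\rfloor$. No algorithm with polynomially many samples has a ratio better than*
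$$\alpha_0(c)+\kappa(c)\sqrt\delta+O_c(\delta)+o(1)$$
*on monotone submodular functions with curvature $c$. For $c=1$, none has a ratio better than*
$$\alpha(1,\delta)+o(1)=\frac{2\sqrt\delta-\delta}{1+2\sqrt\delta-2\delta}+o(1).$$

We first reduce the theorem to conditions on a few constants.

**Lemma 4.** *Let $g_1,g_2,b_1,b_2,b_3\ge0$ sum to $1/\delta$, with $0<g_2<1$ and $g_1\ge1-g_2$. Suppose that $v_1,v_2,v_3,\theta\ge0$ and $W>0$ satisfy*

1. *$g_2v_2=qW$ and $\delta\sum_{i=1}^3v_ib_i=(1-\delta)W$;*
2. *$v_1(g_1+qb_1)=\theta(g_1+b_1)$, $\ W+qv_2b_2=\theta(g_2+b_2)$, and $v_3=\theta$.*

*Then no algorithm with polynomially many samples has a ratio better than*
$$\frac{\theta+c\delta(v_1b_1+v_2b_2)}{(1-g_2)v_1+W}+o(1).$$

*Proof.* Take disjoint sets $G_i$ and $B_i$ of sizes $\lfloor g_ik\rfloor$ and $\lfloor b_ik\rfloor$. Leftover elements have no value. The classes $C_1=G_1\cup B_1$, $C_2=G_2\cup B_2$ and $C_3=B_3$ are fixed, and $G_i$ is uniformly random within $C_i$. For a set $S$ write $x_i=|S\cap G_i|/k$ and $s_i=|S\cap B_i|/k$.

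Let $\eta=n^{-1/3}$. The *window* consists of the sets with $|x_i-\delta g_i|\le\eta$ and $|s_i-\delta b_i|\le\eta$ for all $i$. By (1) and Hoeffding's bound, a sample lies outside it with probability $e^{-\Omega(n^{1/3})}$.

*The function.* Put $D=(1-\delta)g_2-\eta$, and define
$$H^\pm=\sum_iv_i\min\big\{s_i,\max\{0,\delta b_i\pm\eta\}\big\},\qquad\varphi^\pm=\frac{\min\{g_2-x_2,\ (1-\delta)g_2\mp\eta\}}{D}.$$
Let $M=\sum_iv_i(\delta b_i+\eta)/D$, which is $W/g_2+O(\eta)$ by condition 1. Let $\varphi_0=1+O(\eta)$ be the value of $\varphi^-$ at $x_2=0$. Set
$$\Psi=Mx_2+\varphi^-H^-+\varphi^+(H^+-H^-).$$

The functions $\varphi^-\ge\varphi^+\ge0$ are concave in $x_2$, with slopes in $[-1/D,0]$. Both $H^-$ and $H^+-H^-$ are nonnegative and nondecreasing, and $H^+\le MD$. So the slope of $\Psi$ in $x_2$ lies in $[0,M]$ and is nonincreasing in every variable. As $s_i$ grows, the slope in $s_i$ is $v_i\varphi^-$, then $v_i\varphi^+$, then $0$. It lies in $[0,v_i\varphi_0]$ and is also nonincreasing in every variable. Hence
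$$\tilde f=v_1x_1+q\Big(Mx_2+\varphi_0\sum_iv_is_i\Big)+c\Psi$$
is monotone submodular with curvature $c$.

In the window, $H^-$ is a constant equal to $MD-O(\eta)$, and we have $H^+=\sum_i v_is_i$, $\varphi^+=1$ and $\varphi^-=(g_2-x_2)/D$. So $\tilde f$ is affine there. Its slopes in $x_i$ and $s_i$ are $v_i+O(\eta)$, where for $x_2$ we use $qW/g_2=v_2$.

Obtain $f$ by adding a linear function with nonnegative $O(\eta)$ coefficients that equalizes the slopes of $x_i$ and $s_i$ for $i=1,2$. This preserves monotonicity, submodularity and curvature $c$.

*The gap.* In the window, $f$ agrees with a fixed function of the counts $|S\cap C_i|$. Run the algorithm with labels from that function, and let $T$ be its output. Then $T$ is independent of $G_1,G_2$, and equals the true output with probability $1-o(1)$. Everywhere,
$$f\le v_1x_1+\frac W{g_2}x_2+\sum_{i=1,2}v_i(qs_i+c\delta b_i)+v_3s_3+O(\eta).$$
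Averaging over $G_1,G_2$ and using condition 2 and $|T|\le k$, we get
$$\mathbf Ef(T)\le\theta+c\delta(v_1b_1+v_2b_2)+o(1).$$
On the other hand, $G_2$ together with $\lfloor(1-g_2)k\rfloor$ elements of $G_1$ has value at least $(1-g_2)v_1+W-o(1)$. $\square$

**Choosing the constants.** The two cases of Theorem 2 are instances of this lemma.

*Proof of Theorem 2.* For $c=1$, let $g_2>0$ be small and take
$$g_1=1,\quad b_1=\frac1\omega-1,\quad b_2=2(1-\omega)-g_2,\quad b_3=\frac{(1-\omega)(1-2\delta)}\delta,$$
$$v_1=1,\quad v_2=0,\quad v_3=\theta=\omega,\quad W=2\omega(1-\omega).$$
The sizes sum to $1/\delta$, and $\delta\sum_i v_ib_i=\omega(1-\omega)(2-2\delta)=(1-\delta)W$. The other conditions are immediate. Lemma 4 gives the bound $(2\omega-\delta)/(1-g_2+2\omega-2\delta)$, and $g_2$ is arbitrarily small.

For $c<1$ we may assume that $\delta$ is small, and implicit constants may depend on $c$. Let $\lambda_1=1$, $\lambda_2=\xi/q$ and $g_1=1-g_2$. For $i=1,2$ take
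$$g_i+b_i=\frac{g_i\lambda_i}\omega,\qquad v_i=\frac q{q+c\omega\lambda_i}.$$
Let $v_3=\theta=q$ and $W=g_2v_2/q$, and let $b_3$ complete the sum of the sizes to $1/\delta$. Condition 2 holds because $1/q-q=c\lambda_2^2$.

With $\lambda=g_1\lambda_1+g_2\lambda_2$ we have, uniformly in $g_2\in[0,1]$,
$$\delta(v_1b_1+v_2b_2)=\omega\lambda+O(\delta),\qquad\delta\sum_{i=1}^3v_ib_i=q+c\omega\lambda+O(\delta).$$
Since $(1-\delta)W=g_2/q+O(\omega)$, the intermediate value theorem gives $g_2=q^2+O(\omega)$ satisfying condition 1. For this choice, $\lambda=1-q^2+q\xi+O(\omega)$ and $W=q+c\omega\lambda+O(\delta)$. The denominator in Lemma 4 is
$$g_1v_1+g_2v_2+cW=1+cq-c\omega\lambda\,\frac{1-cq}q+O(\delta),$$
and the numerator is $q+c\omega\lambda+O(\delta)$. Their ratio is
$$\alpha_0(c)+\frac{2c\lambda\omega}{(1+cq)^2}+O(\delta)=\alpha_0(c)+\kappa(c)\omega+O(\delta).\qquad\square$$

**The number of samples.** The second construction, given in Appendix B, hides a modular function under submodular noise.

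**Theorem 3.** *Fix $c\in(0,1]$ and $\zeta\in(0,1)$. There are $\gamma,\delta_0>0$ such that the following holds for large $n$ and $\ln n\le k\le\delta_0n$. Every $\zeta$-approximation for monotone submodular functions with curvature $c$ uses more than*
$$\frac{\gamma}{d^4}\Big(n+\frac{k^3}n\Big)\ln\frac nk\quad\text{samples, where }d=\Big\lceil\frac{8\ln n}{\ln(n/k)}\Big\rceil.$$

For $k\le n^{1-\Omega(1)}$ we have $d=O(1)$. For fixed $0<c<1$ and $\epsilon$, the sample bound of Theorem 1 is then optimal up to a constant factor. For larger $k\le\delta_0n$ it is optimal up to a factor $O(\log^4n)$.

## 5 Discussion

The ratio $\alpha_0(c)$ is the limit of the optimal ratio as the density goes to zero, and it can be beaten at every fixed density $\delta\in(0,1/2]$. For $0<c<1$ our bounds differ by $O_c(\delta)$, and the exact ratio remains open. We also do not know the optimal dependence of the sample complexity on $\epsilon$ and $c$.

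# Appendix

## A Deferred proof from Section 3

Add a dummy element $0$ that never changes $f$, and pad samples of size $k-1$ with it. A sample of size $k-1$ or $k$ becomes a uniform $k$-subset of $n+1$ elements. Let $X$ be its indicator vector, and let $p=k/(n+1)$.

Let $\Lambda$ be the sum of the $k$ largest singleton values, so that $q\Lambda\le f(S^\star)$. Put $\nu^2=\Lambda^2(1/k+\delta^2)$.

**Lemma 5.** *We have $\operatorname{Var}f(X)\le\Lambda^2(p+1/k)$ and*
$$\sigma^2:=\min_w\operatorname{Var}\big(f(X)-\langle w,X\rangle\big)\le2\nu^2.$$

*Proof.* Reveal the coordinates in order of singleton value, $\ell_1\ge\dots\ge\ell_{n+1}$. Given the past, $X_i=1$ has probability
$$p_i=\frac{k-\sum_{j<i}X_j}{n+2-i}.$$
The $i$th Doob martingale increment of $f$ is $(X_i-p_i)D_i$, where $D_i$ is the difference between the conditional means given $X_i=1$ and $X_i=0$. Set $D_i=0$ if $p_i\in\{0,1\}$.

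The two conditional laws are coupled by exchanging $i$ with a uniformly chosen later member of the set. Both elements have marginal contributions in $[0,\ell_i]$, so $|D_i|\le\ell_i$. The $i$th increment thus has variance at most $p\ell_i^2$. These bounds sum to at most $p\Lambda^2$ over $i\le k$. They sum to at most $\Lambda^2/k$ over $i>k$, where $\ell_i\le\Lambda/k$. This proves the first claim.

For $i\le k$, let $D_i^0$ be the value of $D_i$ when all earlier coordinates are zero. The function $\sum_{i\le k}D_i^0(X_i-p_i)$ is affine in $X$. Subtracting it from $f$ changes the $i$th increment, for $i\le k$, to $(X_i-p_i)(D_i-D_i^0)$. This has variance at most
$$4\ell_i^2\Pr[X_i=1\text{ and }X_j=1\text{ for some }j<i]\le4p^2(i-1)\ell_i^2.$$
Since $\sum_{i\le k}(i-1)\ell_i^2\le\sum_{j<i\le k}\ell_j\ell_i\le\Lambda^2/2$, we get $\sigma^2\le2p^2\Lambda^2+\Lambda^2/k$. $\square$

*Proof of Lemma 3.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $s=\frac{k(n+1-k)}{n(n+1)}\in[\delta/2,\delta]$. Then $\operatorname{Cov}X=s\Pi$ and $\|X-p\mathbf 1\|_2^2=sn$.

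Define $b=\mathbf E[f(X)(X-p\mathbf 1)]/s$. Since $\Pr[X_e=1,X_0=0]=s$, we have $v_e=b_e-b_0$. Thus $b=\Pi v$, with $v_0=0$.

For a vector $w$, let $g=f-\langle w,\cdot\rangle$. From a pair of independent samples form
$$Q=\big(g(X)-g(X')\big)(X-p\mathbf 1)/s.$$
Direct calculation gives
$$\mathbf EQ=b-\Pi w,\qquad s\,\mathbf E\|Q\|_2^2=2n\operatorname{Var}g,\qquad\operatorname{Var}g=\sigma^2+s\|\Pi w-b\|_2^2. \tag{8}$$

*Fitting a linear function.* We first find a random $w$ with
$$w_0=0,\qquad\mathbf E\operatorname{Var}g=O(\nu^2),\qquad\mathbf E\|w\|_2^2=O(k\nu^2). \tag{9}$$
If $k\le\sqrt n$, then $w=0$ works by Lemma 5.

Otherwise start from $w=0$. For $\lceil\log_2(n/k)\rceil$ rounds, add to $w$ the average of $Q$ over $8n$ fresh pairs. The vector $w$ stays in $\mathbf 1^\perp$. By (8), a round that starts with residual variance $V$ ends with expected residual variance at most $\sigma^2+V/4$. Initially $V\le2\Lambda^2$, so at the end
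$$\mathbf E\operatorname{Var}g\le\tfrac43\sigma^2+2\delta^2\Lambda^2=O(\nu^2),\qquad\mathbf E\|w-b\|_2^2=O(\nu^2/\delta).$$
Now reset $w_0$ to $0$. This adds at most $b_0^2\le\Lambda^2/k^2$ to $\|w-b\|_2^2$. Since $k>\sqrt n$, we have $1/\delta\le k$ and $\|b\|_2^2\le\sum_ef(e)^2\le\Lambda^2(1+n/k^2)\le2k\nu^2$. So (9) follows from (8).

*The second moment of a coordinate.* Fix $w$, and put
$$\lambda_e=f(e)+|w_e|,\qquad B=\sqrt{2\operatorname{Var}g}+\|\lambda\|_2/\sqrt n.$$
By (9) and $\sum_ef(e)^2\le\Lambda^2(1+n/k^2)$, we have $\mathbf EB=O(\nu)$. Also $\mathbf E\|\lambda\|_{(k)}\le\Lambda+\sqrt k\,\mathbf E\|w\|_2=O(k\nu)$, and $\lambda_0=0$.

To condition a uniform $k$-set on containing $e$, pick a uniform member $j$ and replace it by $e$ if $e$ is absent. This changes $g$ by at most $\lambda_e+\lambda_j$, and $j$ is uniform over all elements. By the triangle inequality in $L^2$,
$$\mathbf E[(g(X)-g(X'))^2\mid X_e=1]\le(B+\lambda_e)^2.$$
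It follows that $\mathbf EQ_e^2\le(p+p^2)(B+\lambda_e)^2/s^2\le8(B+\lambda_e)^2/\delta$.

*Estimating the residual.* Take $K$ groups of $M$ fresh pairs, where $K$ is the least odd integer that is at least $\max\{3,\log_2(n/k)\}$. Let $\hat b_e$ be $(\Pi w)_e$ plus the median of the $K$ group averages of $Q_e$. Output $\hat v_e=\max\{0,\hat b_e-\hat b_0\}$.

A group average has standard deviation at most $\beta_e=(B+\lambda_e)\sqrt{8/(\delta M)}$. The median errs by more than $t\beta_e$ only if half of the groups do. By Chebyshev's inequality and a union bound, this has probability at most $(2/t)^K$ for $t\ge1$. Integrating over $t\ge4$ gives
$$\mathbf E\max\{0,|\hat b_e-b_e|-4\beta_e\}\le2^{1-K}\beta_e\le2\delta\beta_e.$$
Given $w$, and taking norms over $N$, we therefore have
$$\mathbf E\Delta\le4\|\beta\|_{(k)}+2\delta\sum_{e\in N}\beta_e+6k\beta_0\le6\|\beta\|_{(k)}+6k\beta_0.$$
Averaging over $w$,
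$$\mathbf E\Delta=O\Big(\frac{k\nu}{\sqrt{\delta M}}\Big)=O\Big(\Lambda\sqrt{\frac{n+k^3/n}M}\Big).$$
So $M=O((n+k^3/n)/(q\epsilon)^2)$ suffices.

Alternatively, take $w=0$ and use $|f(X)-f(X')|\le f(S^\star)$. The same argument applies with $\beta_e=2f(S^\star)/\sqrt{\delta M}$, and $M=O(nk/\epsilon^2)$ suffices. In both cases the total number of samples is $O((n+M)\log(n/k))$. $\square$

## B Deferred proof from Section 4

Let $\psi$ be the probability density on $[-1,1]$ proportional to $(1-x^2)^3$. Small shifts of this density are hard to detect.

**Lemma 6.** *Let $U$ have independent coordinates with density $\psi$, let $h\ge0$ be a vector, and let $\phi$ take values in $[0,1]$. For an absolute constant $C$,*
$$\mathbf E\phi(U+h)\le C\sum_ih_i^4+\Big(e^{C\sum_ih_i^2}\,\mathbf E\phi(U)\Big)^{1/2}.$$

*Proof.* We may assume all $h_i<1$. Let $J_i=[-1+h_i,1-h_i]$. Each of $U_i$ and $U_i+h_i$ falls outside $J_i$ with probability $O(h_i^4)$. On $J_i$, the mean value theorem gives $|\psi(x-h_i)-\psi(x)|=O(h_i(1-|x|)^2)$, while $\psi(x)=\Theta((1-|x|)^3)$. Hence
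$$\int_{J_i}\frac{\psi(x-h_i)^2}{\psi(x)}dx\le\int_{J_i}\frac{(\psi(x-h_i)-\psi(x))^2}{\psi(x)}dx+2-\Pr[U_i\in J_i]\le1+O(h_i^2).$$
Apply a union bound outside $\prod_iJ_i$. Inside it, apply Cauchy–Schwarz and $\phi^2\le\phi$. $\square$

*Proof of Theorem 3.* Let $\eta=\zeta/15$ and $\delta_0=\eta^4/4$. Implicit constants may depend on $c$ and $\zeta$. Suppose the number $m$ of samples is at most the stated bound, with $\gamma\le1$ to be chosen. Then $m\le n^3$ and $\delta m\le2k^3$. Considering $k\le\sqrt n$ and $k>\sqrt n$ separately shows that
$$d=O(\log k),\qquad d^3\ln(1/\delta)=O(k). \tag{10}$$

*The function.* Fix disjoint blocks $N_1,\dots,N_K$ of size $z=\lceil120d/\delta\rceil$, where $K=\lfloor n/z\rfloor=\Theta(k/d)$. Let $D=242d$. For each subset $A$ of a block, draw an independent $U_A$ with density $\psi$, and set
$$\varphi(A)=\sum_{i=0}^{|A|-1}\max\Big\{0,1-\frac i{D+1}\Big\}+\frac{U_A\,\mathbf 1_{d\le|A|\le D}}{4(D+1)}.$$
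At a base set of size at most $D$, the first term has second difference $-1/(D+1)$ and marginals at least $1/(D+1)$. The noise changes these by at most $1/(D+1)$ and $1/(2(D+1))$, respectively. At larger base sets all marginals vanish. So $\varphi$ is monotone submodular on each block, with singleton values $1$.

Let $G$ contain each element independently with probability $\delta$, and define
$$f(S)=\frac{|S\cap G|}k+\eta\sum_{j=1}^Kw_j\big(q|S\cap N_j|+c\,\varphi(S\cap N_j)\big),\qquad w_j=\frac1k+\frac1{zj^2}.$$
This function is monotone submodular with curvature $c$. Its second term is at most $3\eta$ on feasible sets. Also $\mathbf Ef(S^\star)\ge\mathbf E\min\{|G|,k\}/k\ge1/2$.

Let $T$ be the output of the algorithm, and let $e$ be an independent uniform element. Then
$$\mathbf Ef(T)\le3\eta+\Pr[e\in T\mid e\in G],\qquad\Pr[e\in T\mid e\notin G]\le2\delta. \tag{11}$$

*Samples carry noise.* Call block $j$ *active* in $S$ if $d\le|S\cap N_j|\le D$. Condition on a sample size of at least $k/2$. Each block then has the same mean count, which lies in $[60d,121d]$.

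Suppose fewer than $j/3$ of the first $j$ blocks are active. Then some $\lceil j/3\rceil$ of them are all below half their mean, or all above twice their mean. A Chernoff bound for their union, summed over the choices, bounds the probability of this by
$$2\cdot2^je^{-60j/24}\le e^{-j}.$$

Call a sample *typical* if it has size at least $k/2$ and at least $K/3$ active blocks. By (1) and (10), the probability that some atypical sample contains $e$ is at most $\delta m(2^{-k/2}+e^{-K})=o(1)$.

For a typical sample $S_i$, let $W_i$ be the sum of $w_j^2$ over its active blocks, and put
$$I_i=\frac1{k^2\beta^2W_i},\qquad\beta=\frac{\eta c}{4(D+1)}.$$
Put $I_i=0$ for other samples. For a typical sample, $W_i\ge K/(3k^2)$. Also $W_i\ge1/(z^2J^4)$, where $J$ is the first active index, and $\Pr[\text{typical and }J>j]\le e^{-j}$. Consequently
$$I_i=O(d^3/k),\qquad\mathbf EI_i=O\big(d^4\min\{1/k,\ 1/(k\delta)^2\}\big).$$
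The sum $H=\sum_{i:e\in S_i}I_i$ thus satisfies $\mathbf EH\le\delta m\,\mathbf EI_1=O(\gamma\ln(1/\delta))$.

A fixed set of at least $d$ elements lies in a sample with probability at most $\delta^d\le n^{-8}$. So the probability that two samples have the same intersection with a block active in both is at most $m^2Kn^{-8}\le1/n$.

Let $\gamma_1>0$ be a small constant. Let $\mathcal E$ be the event that there is no such repetition, all samples containing $e$ are typical, and $H\le\gamma_1\ln(1/\delta)$. This event depends only on $e$ and the sampled sets. For $\gamma$ small in terms of $\gamma_1$, Markov's inequality gives $\Pr[\mathcal E]\ge1-2\eta$.

*The noise hides $e$.* Fix $e$ and sampled sets satisfying $\mathcal E$. Adding $e$ to $G$ raises by $1/k$ the label of each sample containing $e$. The same labels result if instead, for each such sample $S_i$ and each of its active blocks $j$, we shift $U_{S_i\cap N_j}$ by
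$$h_{ij}=\frac{w_j}{k\beta W_i}.$$
Indeed, $\sum_j\beta w_jh_{ij}=1/k$, and each shifted variable affects only one sample. By (10),
$$\sum_{i,j}h_{ij}^2=H\le\gamma_1\ln(1/\delta),\qquad\sum_{i,j}h_{ij}^4\le H\max_iI_i=O(\gamma_1).$$
Choose $\gamma_1$ so that $C\gamma_1\le1/2$ and $C\sum h_{ij}^4\le\eta$.

Let $P_1$ and $P_0$ be the probabilities that $e\in T$ given $e\in G$ and given $e\notin G$, for the fixed $e$ and sets. Lemma 6 gives $P_1\le\eta+\delta^{-1/4}\sqrt{P_0}$. Averaging with Jensen's inequality and (11),
$$\Pr[e\in T\mid e\in G]\le3\eta+\sqrt2\,\delta^{1/4}\le4\eta.$$
Hence $\mathbf Ef(T)\le7\eta<\zeta/2\le\zeta\,\mathbf Ef(S^\star)$. The algorithm therefore fails to be a $\zeta$-approximation on some function in the family. $\square$

## C Matroid constraints

**Theorem 4.** *Let the feasible sets be the independent sets of a known matroid, and let samples be uniform over them. For monotone submodular functions with curvature $c$, there is an $(\alpha_0(c)-\epsilon)$-approximation that uses $O(n^4/\epsilon^2)$ samples.*

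*Proof.* Discard loops. For an independent set $I$, let $\pi_e(I)=I-e$ if $I+e$ is independent. Otherwise let $\pi_e(I)=I-j$, where $j$ is the first element other than $e$ on the unique circuit of $I+e$. In both cases $\pi_e(I)\subseteq I-e$, and $\pi_e(I)+e$ is independent.

For uniform $I$, put $v_e=\mathbf Ef_{\pi_e(I)}(e)$. Then $\mathbf Ef_{I-e}(e)\le v_e\le f(e)$.

The number $n_e(J)=|\pi_e^{-1}(J)|$ is at most $n+1$, and is computed by examining $J$ and its one-element extensions. Let $\chi_e(I)=n_e(I-e)$ if $e\in I$, and $\chi_e(I)=-n_e(I)$ otherwise. Grouping independent sets by their image under $\pi_e$ gives $v_e=\mathbf E[\chi_e(I)f(I)]$. The empirical averages $\hat v_e$ over $m$ samples therefore satisfy
$$\mathbf E\|\hat v-v\|_1\le n(n+1)f(S^\star)/\sqrt m.$$

Let $S$ be an independent set of maximum weight under $\hat v$. By (7),
$$f(S)\ge q\sum_{e\in S}v_e\ge q\big(f(S^\star)-c\,\mathbf Ef(I)\big)-\|\hat v-v\|_1.$$
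Return $S$ with probability $1/(1+cq)$, and a fresh sample otherwise. The terms in $\mathbf Ef(I)$ cancel, which leaves the ratio $\alpha_0(c)-n(n+1)/\sqrt m$. $\square$

Cardinality constraints are matroids, so by [1, Theorem 2] no ratio above $\alpha_0(c)$ holds for all matroids when $c<1$.
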